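\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Med}{\textup{Med}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Gdec}{\G_{\textup{decisive}}}
\newcommand{\Gpiv}{\G_{\textup{pivotal}}}

\begin{document}
\title{A Short Proof of Convergence, Consensus and a Corrected Dissensus
Condition in the Weighted-Median Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the weighted-median opinion dynamics, randomly chosen individuals adopt,
one at a time, a weighted median of their neighbors' opinions. Mei,
Hendrickx, Chen, Bullo and D\"orfler proved that this process almost surely
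reaches an equilibrium in finite time, and gave network conditions for
consensus and dissensus. In this paper, we give a short, self-contained proof
of their theorem. Convergence follows from one extremal choice: among the
states visited infinitely often, a state with the smallest sum of opinions is
an equilibrium. The argument needs no induction on the number of opinions, no
designed update sequence, and no monotonicity theorem for the median map.
Three of the theorem's four statements are proved unchanged. The fourth, a
sufficient condition for dissensus, is false as stated in the arXiv version,
as a three-node example shows. We prove it as stated when no individual gives
a set of nodes weight exactly $1/2$, and in a corrected form for all
networks. We also give a short proof that deciding almost-sure dissensus is
NP-hard for rational weights written in binary.
\end{abstract}

\section{Introduction}

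\subsection{Background and motivation}
Models of opinion dynamics relate the way individuals respond to their
neighbors to the agreement or disagreement of a whole group. In the
weighted-median model~\cite{micro}, an individual responds by adopting a
median of the opinions around them. Since the influence network may be
directed, a badly chosen order of updates can keep opinions circulating
forever. Convergence under a random order therefore requires an argument.

The basic result on this model is Theorem~7 of Mei, Hendrickx, Chen, Bullo
and D\"orfler~\cite{source}. It has four statements: almost-sure convergence
in finite time, a sufficient condition for consensus, the necessity of that
condition, and a sufficient condition for dissensus. Our aim is to derive
these directly from the two inequalities that define a median. All references
to~\cite{source}, including the counterexample below, concern its arXiv
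version.

\subsection{Brief review of previous convergence arguments}
The proof in~\cite{source} first develops cohesive expansions, with lemmas on
their uniqueness, their inclusion properties and the partitions they induce.
It uses them to steer a two-opinion state to an equilibrium, and extends the
construction by induction on the number of opinions. The theory of absorbing
Markov chains then gives almost-sure convergence.

A shorter route can be assembled from work on monotone systems. Paths to
equilibria are well studied in games with strategic
complementarities~\cite{FM,KTY}, monotone Boolean networks~\cite{MRRS} and
threshold dynamics~\cite{ACFV}. The standard construction makes downward
moves until none is left, and then upward moves until none is left; see
Neary~\cite[Theorem~1]{Neary} for a recent account with binary actions. Cheng
and Mei~\cite[Lemmas~1 and~2]{CM}, who study a synchronous model, show that
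the median map is order-preserving by analyzing the endpoints of the median
interval. Convergence thus follows from three ingredients: order
preservation, the two-phase construction, and the absorbing-chain theorem.
This is the simplest earlier route known to us, although we have not seen it
written out for the theorem of~\cite{source}.

We borrow one idea from that literature: once nobody can move down, upward
moves do not create new downward moves.

\subsection{Contribution}
Firstly, we prove convergence by examining a single state of the random
trajectory itself. Choosing that state replaces the construction of both
phases. One line of inequalities replaces order preservation, and the
argument applies even to tie-breaking rules for which order preservation
fails (Remark~\ref{rem:rules}). The only probability used is that a trial
with success probability $1/n$ cannot fail forever. The statements on
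consensus and dissensus then take a paragraph each, and the whole proof uses
one elementary lemma.

Secondly, we correct the dissensus condition. In~\cite{source} it rests on
the remark that opinions travel only along decisive links. Both the remark
and the condition can fail when a set of nodes has weight exactly $1/2$. We
identify the links along which opinions do travel, and obtain a condition
that is valid for every network and equals the original one in the absence of
such ties.

Thirdly, we reprove the NP-hardness statement of~\cite[Theorem~11]{source},
for rational weights written in binary, using a star network.

\subsection{Organization}
Section~\ref{sec:model} fixes the notation and the model.
Section~\ref{sec:main} contains the main theorem, the counterexample and the
hardness result, and Section~\ref{sec:conclusion} concludes. The lemma is
proved in the Appendix.

\section{Basic Definitions and Model Setup}\label{sec:model}
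Let $\V=\{1,\dots,n\}$ and let $W=(w_{ij})$ be a row-stochastic $n\times n$
matrix. The influence network $\G(W)$ has a link $(i,j)$ from $i$ to $j$
whenever $w_{ij}>0$. A node of a directed graph is \emph{globally reachable}
if every node has a directed path to it, paths of length zero included.

For $S\subseteq\V$, put $w_i(S)=\sum_{j\in S}w_{ij}$. For a state
$x\in\mathbb{R}^n$, we abbreviate $w_i(\{j: x_j<a\})$ to $w_i(x<a)$, and
similarly for the other inequalities. Vectors are compared entrywise.

\begin{definition}[Weighted median~\cite{micro,source}]\label{def:median}
An entry $a$ of $x$ is a \emph{median for $i$} if
\begin{equation}\label{eq:median}
w_i(x<a)\le 1/2 \quad\text{and}\quad w_i(x>a)\le 1/2 .
\end{equation}
The median for $i$ closest to $x_i$ is denoted by $\Med_i(x)$.
\end{definition}

This is well defined. The smallest entry $a$ with $w_i(x>a)\le 1/2$ is a
median. Moreover, if $x_i$ lies between two medians, then it is a median
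itself, so the closest median is unique.

\begin{definition}[Weighted-median opinion
dynamics~\cite{micro,source}]\label{def:dynamics}
Let $x^{(i)}$ be the state obtained from $x$ by replacing $x_i$ with
$\Med_i(x)$. At each time $t=0,1,\dots$, a node $i$ is drawn uniformly from
$\V$, independently of the past, and $x(t+1)=x(t)^{(i)}$.
\end{definition}

A state $x$ is an \emph{equilibrium} if $x^{(i)}=x$ for all $i$. It is a
\emph{consensus} if all its entries agree. Any other equilibrium is a
\emph{dissensus equilibrium}. Since medians are entries, every trajectory
stays in the finite set $\{x_1(0),\dots,x_n(0)\}^n$.

\section{Dynamical Behavior of the Model}\label{sec:main}

\subsection{Network concepts and a lemma}
Consensus is governed by the following form of Morris's notion of
cohesion~\cite{Morris}.

\begin{definition}[Maximal cohesive set~\cite{source}]\label{def:cohesive}
A non-empty set $\M\subseteq\V$ is a \emph{maximal cohesive set} if
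$w_i(\V\setminus\M)\le 1/2$ for all $i\in\M$, and $w_i(\M)\le 1/2$ for all
$i\notin\M$.
\end{definition}

The dissensus condition concerns the links that can tip a majority.

\begin{definition}[Decisive and pivotal links]\label{def:links}
A link $(i,j)$ is \emph{decisive}\footnote{This is~\cite[Definition~5]{source},
where the set $\theta$ consists of $j$ and the out-neighbors of $i$ in $S$.
We allow $\theta$ to be the whole out-neighborhood. Forbidding this would
only remove links and would not affect Proposition~\ref{prop:counter}.} if,
for some $S\subseteq\V\setminus\{j\}$,
\[
w_i(S)<1/2<w_i(S)+w_{ij}.
\]
A link $(i,j)$ with $i\ne j$ is \emph{pivotal} if, for some
$S\subseteq\V\setminus\{i,j\}$,
\begin{equation}\label{eq:pivotal}
w_i(S)\le 1/2<w_i(S)+w_{ij}.
\end{equation}
These links form the graphs $\Gdec(W)$ and $\Gpiv(W)$ on the node set $\V$.
\end{definition}

We call $W$ \emph{tie-free} if $w_i(S)\neq 1/2$ for all $i$ and $S$. In that
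case the two graphs agree up to self-loops. Indeed, pivotal links are then
clearly decisive. Conversely, if $S$ shows that $(i,j)$ is decisive and
$i\neq j$, then so does $\V\setminus(S\cup\{j\})$, and one of these two sets
omits $i$.

Our only lemma says that every change of opinion requires a strict majority.
Its proof is in the Appendix.

\begin{lemma}[Moves require a majority]\label{lem:move}
Let $a=\Med_i(x)$. If $a>x_i$, then $w_i(x\ge a)>1/2$. If $a<x_i$, then
$w_i(x\le a)>1/2$.
\end{lemma}

\subsection{Convergence, consensus and dissensus}
Statements~1)--3) below are those of~\cite[Theorem~7]{source}. Statement~4)
is the corrected form of its fourth statement.

\begin{theorem}[Convergence, consensus, and dissensus]\label{thm:main}
For every row-stochastic $W$, the dynamics of Definition~\ref{def:dynamics}
have the following properties.
\begin{enumerate}
\item From every $x(0)\in\mathbb{R}^n$, the trajectory almost surely reaches
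an equilibrium in finite time.
\item If $\V$ is the only maximal cohesive set, then this equilibrium is a
consensus.
\item If there is a maximal cohesive set $\M\neq\V$, then there is a set
$X_0\subseteq\mathbb{R}^n$ of positive Lebesgue measure from which no update
sequence gives convergence to a consensus.
\item If $\Gpiv(W)$ has no globally reachable node, then from every $x(0)$
with distinct entries, hence from almost every $x(0)$, the trajectory almost
surely reaches a dissensus equilibrium in finite time. For tie-free $W$, the
same holds with $\Gdec(W)$ in place of $\Gpiv(W)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Statement 1).} Almost surely, whenever a state $y$ is visited
infinitely often, so is every $y^{(i)}$. Indeed, for fixed $y$, $i$ and $T$,
the probability that $y$ is visited at least $m$ times after time $T$, with
$i$ drawn at none of the first $m$ visits, is at most $(1-1/n)^m$. Let
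$m\to\infty$ and take the union over the countably many triples $(y,i,T)$.

Fix a trajectory with this property. Among the finitely many states that it
visits infinitely often, let $y$ have the smallest sum of entries. Comparing
$y$ with $y^{(k)}$ gives $y_k\le\Med_k(y)$ for every $k$.
By~\eqref{eq:median}, the state $x=y$ therefore satisfies
\begin{equation}\label{eq:supported}
w_k(x<x_k)\le 1/2\quad\text{for all }k\in\V .
\end{equation}
Now let $x$ be any state satisfying~\eqref{eq:supported}, and let
$x'=x^{(i)}$. Lemma~\ref{lem:move} rules out a downward move, so $x'\ge x$.
Hence, for every $k$,
\[
w_k(x'<x'_k)\le w_k(x<x'_k)\le 1/2,
\]
where the last inequality is~\eqref{eq:supported} for $k\neq i$
and~\eqref{eq:median} for $k=i$. Thus $x'$ satisfies~\eqref{eq:supported} as
well.

It follows that the trajectory is non-decreasing from its first visit to $y$
onward. Since it returns to $y$ infinitely often, it never leaves $y$. Every
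$y^{(i)}$ is visited infinitely often, so $y^{(i)}=y$ for all $i$.

\emph{Statement 2).} Let $y$ be an equilibrium, and let $\M$ be the set of
nodes holding its largest entry. Each $y_i$ is a median for $i$, so
\begin{align*}
w_i(\V\setminus\M)&=w_i(y<y_i)\le 1/2 &&\text{for } i\in\M,\\
w_i(\M)&\le w_i(y>y_i)\le 1/2 &&\text{for } i\notin\M .
\end{align*}
Thus $\M$ is a maximal cohesive set, and by hypothesis $\M=\V$.

\emph{Statement 3).} Let $X_0$ be the open orthant of states that are
positive on $\M$ and negative on $\V\setminus\M$. At a state in $X_0$,
Lemma~\ref{lem:move} shows that a node $i\notin\M$ can adopt a positive entry
only if $w_i(\M)>1/2$. Likewise, a node $i\in\M$ can adopt a negative entry
only if $w_i(\V\setminus\M)>1/2$. Definition~\ref{def:cohesive} excludes
both, so a trajectory starting in $X_0$ stays there. It takes finitely many
values, so any limit lies in $X_0$, which contains no consensus.

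\emph{Statement 4).} Suppose that $a=\Med_i(x)>x_i$. By~\eqref{eq:median} and
Lemma~\ref{lem:move},
\[
w_i(x>a)\le 1/2<w_i(x\ge a).
\]
Start from the set $\{k:x_k>a\}$ and add the holders of $a$ one at a time.
None of these sets contains $i$, and the addition of some holder $j$ first
takes the weight above $1/2$. Then $(i,j)$ is pivotal and $x_j=a$. The case
$a<x_i$ is symmetric. Every change of opinion thus copies an opinion along a
pivotal link.

By induction on $t$, each $x_i(t)$ equals $x_k(0)$ for some $k$ reachable
from $i$ in $\Gpiv(W)$. If the entries of $x(0)$ are distinct and $x(t)$ is a
consensus, then $k$ is the same for all $i$ and is globally reachable. This
is excluded, so the equilibrium given by statement~1) is a dissensus
equilibrium. For tie-free $W$, the graphs $\Gdec(W)$ and $\Gpiv(W)$ have the
same globally reachable nodes.
\end{IEEEproof}

The ideas of separating the two groups initially in statement~3), and of
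tracing an opinion to its origin in statement~4), come from~\cite{source}.
Adding nodes until a majority appears is the pivot argument of Shapley and
Shubik~\cite{SS}.

\begin{remark}[Order preservation is not needed]\label{rem:rules}
The proof of statement~1) works for every deterministic rule that keeps $x_i$
when it is a median and otherwise selects some median. Only the step
$x'\ge x$ needs checking. If~\eqref{eq:supported} holds and $x_i$ is not a
median, then $w_i(x>x_i)>1/2$, so all medians exceed $x_i$. Such rules need
not be order-preserving. For instance, let node~1 have weights $(0,1/2,1/2)$
and select the largest median whenever it moves. It responds to $(0,1,3)$
with $3$, and to the larger state $(2,1,3)$ with $2$.
\end{remark}

In~\cite{source}, statement~4) is asserted with $\Gdec(W)$ for all $W$. The
next proposition shows that this version is false.

\begin{proposition}[Failure in the presence of ties]\label{prop:counter}
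Let $n=3$, with $w_{ii}=0$ and $w_{ij}=1/2$ for $i\neq j$. Then $\Gdec(W)$
has no globally reachable node, yet consensus is reached almost surely from
every initial state.
\end{proposition}

\begin{IEEEproof}
If $w_i(S)<1/2$, then $w_i(S)=0$, and so $w_i(S)+w_{ij}\le 1/2$. Hence no
link is decisive. In any partition of $\V$ into two non-empty parts, one part
is a single node, which gives weight $1$ to the other part. So $\V$ is the
only maximal cohesive set, and statements~1) and~2) of
Theorem~\ref{thm:main} apply.
\end{IEEEproof}

For example, updating nodes 1 and 3 in this network gives
$(1,2,3)\to(2,2,3)\to(2,2,2)$.

\begin{remark}[Every pivotal link can carry an opinion]
Given $S$ as in~\eqref{eq:pivotal}, let $x$ equal $2$ on $S$, $1$ at $j$, and
$0$ elsewhere. Then $x_i=0$ is not a median for $i$, while $1$ is. So $i$
adopts an opinion held by $j$ alone. The pivotal links are therefore exactly
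the links needed in the copying argument.
\end{remark}

\subsection{Further analysis: A short proof of NP-hardness}
Consider two questions about a rational matrix $W$ written in binary.
\begin{itemize}
\item[(A)] Does some update sequence lead from a state in $\{-1,0,1\}^n$ with
exactly one zero entry to the zero vector?
\item[(B)] Does some update sequence lead from a state with distinct entries
to a consensus?
\end{itemize}
Question~(A) is the subject of~\cite[Theorem~11]{source}. Every finite update
sequence has positive probability. So, by Theorem~\ref{thm:main}, the answer
to~(B) is negative exactly when dissensus is almost sure from every state
with distinct entries.

We reduce from \textsc{Partition}, which is NP-complete~\cite{Karp}: given
positive integers $a_1,\dots,a_m$ with sum $A$, decide whether
$\sum_{k\in P}a_k=A/2$ for some $P\subseteq\{1,\dots,m\}$. Adding one light
voter who matters only at an exact split is a standard device in the study of
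weighted voting games~\cite{PK,MM}.

\begin{theorem}[NP-hardness]\label{thm:hard}
For rational $W$ written in binary, deciding (A) and deciding (B) are both
NP-hard.
\end{theorem}

\begin{IEEEproof}
Take leaves $1,\dots,m$, a hub $h$ and a sink $s$. The non-zero weights are,
for each leaf $k$,
\[
w_{ss}=w_{kh}=1,\quad w_{hk}=\frac{2a_k}{2A+1},\quad w_{hs}=\frac{1}{2A+1}.
\]
They are computable in polynomial time. The sink never moves, and an updated
leaf copies the hub.

Suppose that $P$ solves the instance. Choose an initial state, of the kind
required in (A) or in (B), that is zero at $s$, positive on $P\cup\{h\}$ and
negative elsewhere. Then $w_h(x>0)=w_h(x<0)=A/(2A+1)<1/2$, so $0$ is the only
median for $h$. Updating the hub and then the leaves gives the zero vector.

Conversely, take an update sequence as in (A) or (B). The consensus value is
$c=x_s(0)$, and initially only $s$ holds it. The first other node to adopt
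$c$ must be $h$. At that moment the leaves split into those above $c$ and
those below $c$. By~\eqref{eq:median}, each of these two sets $Q$ satisfies
$2\sum_{k\in Q}a_k\le A+1/2$, and hence $2\sum_{k\in Q}a_k\le A$ by
integrality. The two sums add up to $A$, so both equal $A/2$.
\end{IEEEproof}

The longer reduction in~\cite{source} has an advantage beyond the statement
it proves: its weights come from a fixed finite set. Our reduction does not
give hardness under that restriction.

\section{Conclusion}\label{sec:conclusion}
Almost-sure convergence of the weighted-median opinion dynamics follows from
looking at a lowest state among those visited infinitely often. No opinion
can fall at that state or at any later one, so the trajectory can return to
it only by staying there. The conditions for consensus and dissensus follow
from the median inequalities and from the fact that every move requires a
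strict majority. In networks with exact ties, the dissensus condition holds
once decisive links are replaced by pivotal links. The argument gives no
useful estimate of the convergence time, and relating that time to the
network structure is a natural next question.

\appendix[Proof of Lemma~\ref{lem:move}]
Suppose that $a>x_i$, and let $b$ be the largest entry of $x$ below $a$. Then
$x_i\le b<a$, so $b$ is closer to $x_i$ than $a$ is, and $b$ is not a median
for $i$. Since $w_i(x<b)\le w_i(x<a)\le 1/2$, the second inequality
in~\eqref{eq:median} must fail for $b$. Therefore
$w_i(x\ge a)=w_i(x>b)>1/2$. The case $a<x_i$ follows by replacing $x$ with
$-x$.\hfill$\blacksquare$

\end{document}
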